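# UNIFORM CONVERGENCE AND MESH INDEPENDENCE OF NEWTON'S METHOD FROM ONE ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the uniform convergence and mesh-independence theorems of Dontchev, Hager, and Veliov. These concern generalized equations with uniformly Lipschitz derivatives whose linearizations are uniformly strongly regular at points of small residual. Both theorems follow, with their original estimates, from the contraction principle and an error bound for a single Newton step. We also reprove the $O(h)$ mesh-independence estimate for the Euler discretization of a smooth, coercive control problem with convex control constraints, a Lipschitz optimal control, and a Lipschitz starting point near the solution. This proof needs neither a separate stability theory for the discrete problem nor a uniform Lipschitz bound for the iterates.

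**Key words.** generalized equation, strong regularity, Newton's method, contraction, mesh independence, optimal control

**AMS subject classifications.** 49M15, 49M25, 65J15

## 1. Introduction.

This paper concerns the local behavior of Newton's method on a family of discretized variational inequalities. Dontchev, Hager, and Veliov [6] established two principal facts about such families, under the smoothness and regularity conditions (A1)–(A3) below and for small reference residuals. First, the method converges quadratically, with a radius and a constant that do not depend on the discretization. Second, the discrete Newton sequence follows the continuous one up to an error proportional to a residual. For a coercive optimal control problem, they showed that this error is of the order of the mesh size $h$.

We derive both facts from one error bound: a point that satisfies the linearized inclusion with residual $r$ lies within a constant times $\|r\|$ of the exact Newton step. By Taylor's formula, the Newton map is then a contraction. Its fixed point is the solution, the inequality that proves contractivity becomes the quadratic estimate at that point, and mesh independence is the stability of a contraction under errors. Two hypotheses of [6] are not needed: closedness of the graph, and smallness of the residuals along the compared sequence.

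Newton's method for generalized equations goes back to Josephy [12], and its analysis usually begins with Robinson's implicit function theorem [14]. In [6], a quantitative theorem of this kind is proved first. It is then applied three times, with three lists of parameters, to obtain the solution, the quadratic rate, and the Lipschitz continuity of a two-variable step map. The more recent analyses of Ferreira and Silva [9] and of Cunis and Kolmanovsky [4] also rest on versions of Robinson's theorem, and they start from an exact solution. Dontchev and Rockafellar [7] study the dependence of the whole Newton sequence on parameters. The fixed-point device in our Lemma 2.1 is Robinson's, and contractivity of the Newton map already appears in [6, Lemma 4.1]. The saving in the abstract part is that the device is used once, for an affine perturbation, and no implicit function theorem is proved or quoted.

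The mesh-independence principle was developed for equations by Allgower et al. [1] and for generalized equations by Alt [2]. In the control application of [6], the continuous iterates are inserted into the discrete scheme. This requires a Lipschitz bound in time, uniform over all iterates [6, Lemma 5.1], together with the discrete stability theory of [5]. We dispense with both. The Euler scheme is written as an $O(h)$ perturbation of the continuous system in the same function space, so that it inherits stability, and the error bound is applied to the continuous problem.

Several ideas in this second argument have precedents. Treating a discretized step as an inexact step for the continuous problem is an idea of Dontchev and Veliov [8]; see also [3]. Weiser, Schiela, and Deuflhard [15] simplified the theory for equations by comparing Newton processes in a common space. Letting the optimality condition discretize the control is the principle of Hinze's variational discretization [11].

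Section 2 contains the error bound. Theorems 3.1 and 4.1 below are the main results of [6], numbered 3.1 and 4.2 there. Section 4 also recovers the iteration counts. Section 5 treats the control problem and includes a proof of the continuous stability result that it uses.

## 2. Localization and the Newton map.

Closed balls are written $\mathbb B_r(x)$. For each index $N$, let $X^N$ be a closed convex subset of a Banach space and let $Y^N$ be a normed space. Balls in $X^N$ are taken relative to $X^N$. Given a function $f_N$ and an arbitrary set-valued map $F_N$ from $X^N$ to $Y^N$, consider the inclusion

$$0\in f_N(x)+F_N(x). \tag{1}$$

With the notation $\ell_N(w,x)=f_N(w)+\nabla f_N(w)(x-w)$, Newton's method reads

$$0\in \ell_N(x^k,x^{k+1})+F_N(x^{k+1}),\qquad k=0,1,\dots. \tag{2}$$

The following hypotheses are those of [6]. They involve points $x_N^*\in X^N$, $z_N^*\in Y^N$ and positive constants $\alpha,\beta,\gamma,L$ that are the same for all $N$.

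(A1) $z_N^*\in f_N(x_N^*)+F_N(x_N^*)$.

(A2) On $\mathbb B_\alpha(x_N^*)$, the function $f_N$ has an $L$-Lipschitz Fréchet derivative.

(A3) For each $z\in\mathbb B_\beta(z_N^*)$, the inclusion $z\in\ell_N(x_N^*,x)+F_N(x)$ has exactly one solution $x=s_N(z)$ in $\mathbb B_\alpha(x_N^*)$, and $s_N$ is $\gamma$-Lipschitz.

Fix any $\gamma'>\gamma$ and $\mu\in(0,1)$. Let $\xi>0$ be any number so small that

$$\xi\le\alpha,\qquad 3\xi\le\gamma'\beta,\qquad \gamma L\xi\le 1-\gamma/\gamma',\qquad 3\gamma'L\xi\le\mu . \tag{3}$$

Put $\sigma=\xi/(2\gamma')$ and $\mathcal B_N=\mathbb B_\xi(x_N^*)$. None of these constants depends on $N$, and we omit the index when it is fixed. Note that $s(z^*)=x^*$.

We use two elementary estimates. By (A2), $\|\ell(w,w')-f(w')\|\le\frac L2\|w-w'\|^2$. Since

$$\ell(w,x)-\ell(w',x)=(\nabla f(w)-\nabla f(w'))(x-w')+\ell(w,w')-f(w'),$$

all $w,w',x\in\mathcal B$ satisfy

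$$\|\ell(w,x)-\ell(w',x)\|\le L\|w-w'\|\left(\|x-w'\|+\tfrac12\|w-w'\|\right). \tag{4}$$

Also, if $\Psi$ is a contraction with constant $\lambda$ and fixed point $\bar x$, the triangle inequality gives

$$\|x-\bar x\|\le\|x-\Psi(x)\|/(1-\lambda). \tag{5}$$

LEMMA 2.1. *Assume* (A1)–(A3), (3), *and $\|z^*\|\le\sigma$. For each $w\in\mathcal B$, the inclusion $0\in\ell(w,x)+F(x)$ has exactly one solution $x=T(w)$ in $\mathcal B$. Moreover,*

$$\|x-T(w)\|\le\gamma'\|r\|\qquad\text{whenever } x\in\mathcal B \text{ and } r\in\ell(w,x)+F(x). \tag{6}$$

*Proof.* Let $e(x)=\ell(w,x)-\ell(x^*,x)$. This affine function is $L\xi$-Lipschitz, and by (4) its norm on $\mathcal B$ is at most $\frac32L\xi^2\le\sigma$. If $x\in\mathcal B$ and $\|r\|\le4\sigma$, then $\|r-e(x)-z^*\|\le6\sigma\le\beta$, so (A3) gives

$$r\in\ell(w,x)+F(x)\iff x=s(r-e(x)). \tag{7}$$

The map $\Psi(x)=s(-e(x))$ sends $\mathcal B$ into itself, because $\|\Psi(x)-s(z^*)\|\le2\gamma\sigma\le\xi$. It is a contraction with constant $\gamma L\xi\le1-\gamma/\gamma'$. By (7) with $r=0$, its unique fixed point is the required $T(w)$.

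Let $x$ and $r$ be as in (6). If $\|r\|\le4\sigma$, then (7) gives $\|x-\Psi(x)\|\le\gamma\|r\|$, and (5) yields (6). Otherwise $\gamma'\|r\|>2\xi$, and (6) holds because both points lie in $\mathcal B$. □

We call $T=T_N$ the *Newton map*. Its orbits are exactly the Newton sequences in $\mathcal B_N$, and its fixed points are exactly the solutions of (1) in $\mathcal B_N$.

## 3. Convergence of Newton's method.

The next statement contains [6, Theorem 3.1], with $\kappa=\xi$ and with the same constant $\Theta$.

THEOREM 3.1. *Assume* (A1)–(A3), (3), *and $\|z_N^*\|\le\sigma$. Then $T_N$ is a contraction of $\mathcal B_N$ with constant $\mu$. Inclusion* (1) *has exactly one solution $x_N$ in $\mathcal B_N$, and*

$$\|x_N-x_N^*\|\le\gamma'\|z_N^*\|. \tag{8}$$

*Each $x^0\in\mathcal B_N$ starts exactly one Newton sequence in $\mathcal B_N$. This sequence converges to $x_N$, and with $\Theta=\gamma'L/2$,*

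$$\|x^{k+1}-x_N\|\le\Theta\|x^k-x_N\|^2,\qquad k=0,1,\dots. \tag{9}$$

*Proof.* Let $w,w'\in\mathcal B$. In (6) we may take $x=T(w')$ and $r=\ell(w,x)-\ell(w',x)$. By (4),

$$\|T(w)-T(w')\|\le\gamma'L\|w-w'\|\left(\|T(w')-w'\|+\tfrac12\|w-w'\|\right). \tag{10}$$

The last factor is at most $3\xi$, so $T$ is a contraction with constant $\mu$. Hence it has a unique fixed point $x_N$, which attracts every orbit. For $w=x^k$ and $w'=x_N$, inequality (10) is (9).

Finally, (7) with $w=x=x_N$ and $r=0$ reads $x_N=s(\ell(x^*,x_N)-f(x_N))$. Since $x^*=s(z^*)$, the distance $d=\|x_N-x^*\|\le\xi$ satisfies

$$d\le\gamma\|z^*\|+\tfrac12\gamma Ld^2\le\gamma\|z^*\|+(1-\gamma/\gamma')d,$$

which is (8). □

## 4. Mesh independence.

Let the index $N=0$ denote the continuous problem, let $\{x_0^k\}$ be a Newton sequence for it, and let $\pi_N:X^0\to X^N$ be a restriction map. For $\hat x^k=\pi_N(x_0^k)$, the following result is [6, Theorem 4.2], without the upper bound imposed there on $\omega_N$.

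THEOREM 4.1. *Under the hypotheses of Theorem* 3.1, *let $\{x_N^k\}$ be a Newton sequence in $\mathcal B_N$. Let $\hat x^k\in\mathcal B_N$ and $r^k\in Y^N$ satisfy*

$$r^k\in\ell_N(\hat x^k,\hat x^{k+1})+F_N(\hat x^{k+1}),\qquad \|r^k\|\le\omega_N,\qquad k=0,1,\dots. \tag{11}$$

*Then, for every $k\ge0$,*

$$\|x_N^k-\hat x^k\|\le\frac{\gamma'}{1-\mu}\,\omega_N+\mu^k\|x_N^0-\hat x^0\|. \tag{12}$$

*Proof.* By contractivity and (6),

$$\|x_N^{k+1}-\hat x^{k+1}\|\le\|T(x_N^k)-T(\hat x^k)\|+\|T(\hat x^k)-\hat x^{k+1}\|\le\mu\|x_N^k-\hat x^k\|+\gamma'\omega_N .$$

Iterating this inequality gives (12). □

This completes the proof of the two main theorems. The iteration counts of [6, Theorems 4.1 and 4.3] follow quickly. Taking $w=x$ in (6) and applying (5) to $T$, we get

$$\|x-x_N\|\le\frac{\gamma'}{1-\mu}\operatorname{dist}(0,f_N(x)+F_N(x)),\qquad x\in\mathcal B_N. \tag{13}$$

COROLLARY 4.1. *Under the hypotheses of Theorem* 3.1, *let $\{x^k\}$ be a Newton sequence in $\mathcal B_N$ and let $\varepsilon>0$. There is a first index $k=k_\varepsilon$ with $\operatorname{dist}(0,f_N(x^k)+F_N(x^k))<\varepsilon$, and*

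$$\|x^{k_\varepsilon}-x_N\|\le\frac{\gamma'\varepsilon}{1-\mu},\qquad k_\varepsilon\le\max\left\{1,\;2+\frac12\log_\mu\frac{\varepsilon}{2L\xi^2}\right\}. \tag{14}$$

*Proof.* For $k\ge1$, the set $f(x^k)+F(x^k)$ contains $f(x^k)-\ell(x^{k-1},x^k)$. The norm of this element is at most $\frac L2\|x^k-x^{k-1}\|^2\le2L\xi^2\mu^{2(k-1)}$. Thus $k_\varepsilon$ is finite, and $\varepsilon\le2L\xi^2\mu^{2(k_\varepsilon-2)}$ if $k_\varepsilon\ge2$. This gives the second estimate. The first follows from (13). □

The maximum in (14), which is not written in [6], has no effect when $\varepsilon\le2L\xi^2$.

COROLLARY 4.2. *Let the hypotheses of Theorem* 3.1 *hold for $N=0$ and all large $N$, and let $\{x_0^k\}$ be a Newton sequence in $\mathcal B_0$. Suppose that the points $\hat x^k=\pi_N(x_0^k)$ lie in $\mathcal B_N$ and satisfy* (11) *with $\omega_N\to0$, and that $x_N^0=\pi_N(x_0^0)$. Suppose also that each $\pi_N$ is continuous and that $\|\pi_N(w)-\pi_N(v)\|\to\|w-v\|$ for all $w,v\in X^0$. For $\varepsilon>0$, put $m_N=\min\{k:\|x_N^k-x_N\|<\varepsilon\}$. Then $m_0-1\le m_N\le m_0$ for all large $N$.*

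*Proof.* Letting $k\to\infty$ in (12) gives $\|x_N-\pi_N(x_0)\|\le\gamma'\omega_N/(1-\mu)$. Together with (12), this shows that $d_N^k=\|x_N^k-x_N\|$ tends to $d_0^k$ for each $k$. Now $d_0^{m_0}<\varepsilon$, while $d_0^k\ge d_0^{k+1}/\mu>\varepsilon$ for $k\le m_0-2$. These finitely many strict inequalities persist for large $N$. □

## 5. Application to control-constrained problems.

Let $U\subset\mathbb R^m$ be nonempty, closed, and convex, and let $\bar y\in\mathbb R^n$. The problem, posed for $y\in W^{1,\infty}$ and $u\in L^\infty$, is

$$\text{minimize } G(y(1))+\int_0^1\varphi(y,u)\,dt\quad\text{subject to}\quad \dot y=g(y,u),\quad y(0)=\bar y,\quad u(t)\in U \text{ a.e.} \tag{15}$$

Write $H(y,u,\psi)=\varphi(y,u)+\psi^{\mathsf T}g(y,u)$, and let $N_U$ be the normal cone map of $U$. Fix a local minimizer $(y^*,u^*)$ with adjoint variable $\psi^*$. This triple solves

$$\dot y=\nabla_\psi H,\quad y(0)=\bar y,\qquad \dot\psi=-\nabla_yH,\quad\psi(1)=\nabla G(y(1)),\qquad 0\in\nabla_uH+N_U(u). \tag{16}$$

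Along it, put $A=\nabla_yg$, $B=\nabla_ug$, $Q=\nabla^2_{yy}H$, $S=\nabla^2_{yu}H$, $R=\nabla^2_{uu}H$, and $V=\nabla^2G(y^*(1))$. We make two assumptions.

SMOOTHNESS. *The control $u^*$ is Lipschitz. The functions $\varphi$ and $g$ have Lipschitz second derivatives near the curve $\{(y^*(t),u^*(t)):0\le t\le1\}$, and so does $G$ near $y^*(1)$.*

COERCIVITY. *For some $\rho>0$, the inequality*

$$y(1)^{\mathsf T}Vy(1)+\int_0^1\left(y^{\mathsf T}Qy+2y^{\mathsf T}Su+u^{\mathsf T}Ru\right)dt\ge\rho\|u\|_2^2 \tag{17}$$

*holds for every $u\in L^2$ with values in $U-U$, where $\dot y=Ay+Bu$ and $y(0)=0$.*

In [6], $\varphi$ and $g$ are of class $C^3$, and the condition on $G$, which is needed for (A2), is left implicit.

Let $h=1/N$ and $t_i=ih$. The Euler approximation of (15) is

$$\text{minimize } G(y_N)+h\sum_{i=0}^{N-1}\varphi(y_i,u_i)\quad\text{subject to}\quad \frac{y_{i+1}-y_i}{h}=g(y_i,u_i),\quad y_0=\bar y,\quad u_i\in U. \tag{18}$$

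Its optimality system consists of these constraints and, for $0\le i\le N-1$,

$$\frac{\psi_i-\psi_{i-1}}h=-\nabla_yH(y_i,u_i,\psi_i),\quad\psi_{N-1}=\nabla G(y_N),\quad0\in\nabla_uH(y_i,u_i,\psi_i)+N_U(u_i). \tag{19}$$

The adjoint equation with $i=0$ merely defines the auxiliary vector $\psi_{-1}$. For either optimality system, Newton's method is the sequential quadratic programming (SQP) iteration studied in [6]. Below, $C$ denotes constants independent of $N$, of the iteration number, and of the starting points.

We first place both systems in one space. Let $Z$ be the space of quadruples $x=(y,u,\psi,b)$ with $y,u,\psi\in L^\infty$ and $b\in\mathbb R^n$, under the maximum norm. The vector $b$ stands for the terminal state. Put $Z_0=Z$. For $N\ge1$, let $Z_N$ be the subspace in which $y,u,\psi$ take constant values $y_i,u_i,\psi_i$ on each cell $[t_i,t_{i+1})$, and write $y_N=b$. For continuous $x$, let $\pi_Nx\in Z_N$ have the values of $x$ at the nodes $t_i$ and the same $b$.

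Let $W$ be the set of $v=(y,u,\psi)\in W^{1,\infty}\times L^\infty\times W^{1,\infty}$ with $y(0)=\bar y$. It is complete under the maximum of the $L^\infty$ norms of $y,\dot y,u,\psi,\dot\psi$. Define

$$E_0v=(y,u,\psi,y(1)),\qquad E_Nv=\big(y(t_i),\,u(t),\,\psi(t_{i+1}),\,y(1)\big)\quad\text{for } t\in[t_i,t_{i+1}).$$

These are linear operators into $Z$ of norm at most one. Because $E_N$ leaves the control untouched,

$$\|E_Nv-E_0v\|\le h\max\{\|\dot y\|_\infty,\|\dot\psi\|_\infty\}\le h\|v\|. \tag{20}$$

This inequality will give both discrete stability and mesh independence. Set

$$\begin{aligned}
f(x)&=\big(\nabla_yH(y,u,\psi),\,\nabla_uH(y,u,\psi),\,\nabla_\psi H(y,u,\psi),\,\nabla G(b)\big),\\
D(v)&=\{(\dot\psi,\nu,-\dot y,-\psi(1)):\ \nu\in L^\infty,\ \nu(t)\in N_U(u(t))\text{ a.e.}\},\\
F_N(x)&=\{p\in Z_N:\ p\in D(v)\text{ for some } v\in W\text{ with }E_Nv=x\}.
\end{aligned}$$

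Take $X^N=Y^N=Z_N$, and let $f_N$ be the restriction of $f$. For $N=0$, inclusion (1) is (16). For $N\ge1$, the set $D(v)$ meets $Z_N$ only if $y$ and $\psi$ are affine on each cell. Hence $F_N(x)$ is empty unless $y_0=\bar y$, and otherwise it consists of the elements

$$\left(\frac{\psi_i-\psi_{i-1}}h,\ \nu_i,\ -\frac{y_{i+1}-y_i}h,\ -\psi_{N-1}\right),\qquad\nu_i\in N_U(u_i),\quad\psi_{-1}\in\mathbb R^n .$$

Thus (1) is the discrete optimality system, and in both cases (2) is the SQP iteration.

Let $x^*=x_0^*=E_0(y^*,u^*,\psi^*)$ and $x_N^*=\pi_Nx^*$. Then $\|x_N^*-x^*\|\le Ch$. By smoothness, $f$ has an $L$-Lipschitz derivative on some ball $\mathbb B_{2\alpha}(x^*)$ of $Z$, so (A2) holds for $N=0$ and all large $N$.

Condition (A1) holds with $z_0^*=0$ and $\|z_N^*\|\le Ch$. Indeed, by continuity the inclusion in (16) holds at every node, so the control residual can be taken to be zero. We choose $\psi_{-1}$ to annul the adjoint residual on the first cell. The remaining residuals are $O(h)$ because $\dot y^*$, $\dot\psi^*$, and $\psi^*$ are Lipschitz.

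To verify (A3), we recall a classical fact [13]. Let $\mathcal C$ be a nonempty closed convex set in a Hilbert space, and let $M$ be a bounded linear operator with $\langle Md,d\rangle\ge\rho\|d\|^2$ for $d\in\mathcal C-\mathcal C$. Then $0\in Mu+q+N_{\mathcal C}(u)$ has a unique solution, because $u\mapsto\operatorname{proj}_{\mathcal C}(u-\tau(Mu+q))$ is a contraction of $\mathcal C$ for small $\tau>0$. If $u'$ is a solution for the data $(M',q')$, adding the two variational inequalities gives

$$\rho\|u-u'\|\le\|(M-M')u'+q-q'\|. \tag{21}$$

In particular, the solution depends continuously on such data $(M,q)$.

The case $N=0$, $w=x^*$ of the next lemma is known from [10] and [5]; we include its proof. The discrete case then follows from (20).

LEMMA 5.1. *Assume smoothness and coercivity. After decreasing $\alpha$, there is $\gamma>0$ such that the following holds for $N=0$ and all large $N$. For $w\in\mathbb B_{2\alpha}(x^*)$ and $p\in Z$, the inclusion*

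$$p\in\nabla f(w)E_Nv+D(v) \tag{22}$$

*has exactly one solution $v\in W$, and this solution is $\gamma$-Lipschitz in $p$. If $w,p\in Z_N$, then $E_Nv\in Z_N$. If $N=0$ and $w,p$ are continuous in $t$, then so is $v$.*

*Proof.* Test (17) with a control equal to $d\in U-U$ on an interval shrinking to $t$, and zero elsewhere. The terms containing $y$ are quadratic in the length of the interval. Hence $d^{\mathsf T}R(t)d\ge\rho|d|^2$ for all $t$.

First let $N=0$ and $w=x^*$. Three components of (22) are the equations

$$\dot y=Ay+Bu-p_3,\qquad \dot\psi=p_1-Qy-Su-A^{\mathsf T}\psi,\qquad\psi(1)=Vy(1)-p_4 .$$

With $y(0)=\bar y$, they determine $y$ and then $\psi$ from $u\in L^2$ and $p$. We may therefore write $S^{\mathsf T}y+B^{\mathsf T}\psi-p_2=Ku+q(p)$, where $K:L^2\to L^\infty$ is bounded and linear and $q:Z\to L^\infty$ is continuous and affine. The remaining component is

$$0\in R(t)u(t)+(Ku+q(p))(t)+N_U(u(t))\quad\text{a.e.} \tag{23}$$

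Projection onto $\mathcal U=\{u\in L^2:u(t)\in U\text{ a.e.}\}$ acts pointwise, so (23) is equivalent to $0\in(R+K)u+q(p)+N_{\mathcal U}(u)$. Integrating $\frac d{dt}(\psi^{\mathsf T}y)$ in the homogeneous case $p=0$, $\bar y=0$ shows that $\langle(R+K)u,u\rangle$ is the left side of (17). Thus (23) has a unique solution in $L^2$, and by (21) the solutions for $p$ and $p'$ satisfy $\|u-u'\|_2\le C\|p-p'\|$.

Now read (23) in $\mathbb R^m$, for fixed $t$. The value $u(t)$ is a continuous function of $R(t)$ and $(Ku+q(p))(t)$, which range in compact sets, so $u\in L^\infty$. Moreover, (21) gives

$$\rho\|u-u'\|_\infty\le\|K(u-u')+q(p)-q(p')\|_\infty\le C\|p-p'\|.$$

Returning to the differential equations, we obtain a solution map $\Sigma:Z\to W$ with some Lipschitz constant $c>0$.

In the general case, (22) is equivalent to

$$v=\Sigma(p-\Delta v),\qquad\text{where}\quad\Delta=\nabla f(w)E_N-\nabla f(x^*)E_0 .$$

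By (20), $\|\Delta\|\le2L\alpha+h\|\nabla f(x^*)\|$, with $h=0$ when $N=0$. For small $\alpha$ and $h$, this is at most $1/(2c)$. The contraction principle then gives a unique solution, which is Lipschitz in $p$ with constant $\gamma=2c$.

Finally, the control component of (22) has the form $0\in M(t)u(t)+\tilde q(t)+N_U(u(t))$, with $M(t)=\nabla^2_{uu}H(w(t))$. The vector $\tilde q(t)$ depends continuously on the values at $t$ of $w$, of $p$, and of the state and adjoint components of $E_Nv$. For small $\alpha$, the matrices $M(t)$ are coercive on $U-U$ with constant $\rho/2$. So $u(t)$ is a continuous function of $(M(t),\tilde q(t))$. It is therefore constant on cells, or continuous in $t$, whenever these data are. □

For $w,z,x\in Z_N$, the inclusion $z\in\ell(w,x)+F_N(x)$ says that $x=E_Nv$, where $v$ solves (22) with $p=z-f(w)+\nabla f(w)w$. Lemma 5.1 therefore yields (A3), with $\beta=\alpha/\gamma$. It also shows that an SQP step from a point of $\mathbb B_{2\alpha}(x^*)\cap Z_N$ is unique in all of $Z_N$.

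Fix $\gamma'=2\gamma$, $\mu=\frac12$, and $\xi$ satisfying (3). We apply sections 2–4 with radius $\xi$ for $N=0$, and with radius $\xi/2$ for large $N$. This gives contractions $T_0$ on $\mathcal B_0=\mathbb B_\xi(x^*)$ and $T_N$ on $\mathcal B_N=\mathbb B_{\xi/2}(x_N^*)\cap Z_N$. From now on, $x_h$ and $x_h^k$ denote the discrete solution and iterates, and $x^k$ denotes the continuous iterates.

THEOREM 5.1. *Assume smoothness and coercivity. There are positive constants $\delta,\Theta,C$ such that the following statements hold for all large $N$.*

(a) *The discrete optimality system has exactly one solution $x_h$ within distance $\delta$ of $\pi_Nx^*$, and $\|x_h-x^*\|\le Ch$. Each $x_h^0\in Z_N$ within distance $\delta$ of $\pi_Nx^*$ starts a unique SQP sequence. It converges to $x_h$, and $\|x_h^{k+1}-x_h\|\le\Theta\|x_h^k-x_h\|^2$.*

(b) *Let $\tilde u$ be the control of one of these iterates, and let $\tilde y,\tilde\psi$ solve the discrete state and adjoint equations for $\tilde u$. If $\operatorname{dist}(0,\nabla_uH(\tilde y_i,\tilde u_i,\tilde\psi_i)+N_U(\tilde u_i))\le\varepsilon$ for all $i$, then $\max_i|\tilde u_i-u^*(t_i)|\le C(\varepsilon+h)$.*

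(c) *The state and control of $x_h$ form a strict local minimizer of* (18).

*Proof.* Take $\delta\le\xi/2$. Since $\|z_N^*\|\le Ch$, part (a) is Theorem 3.1.

For (b), let $\tilde x\in Z_N$ have the components $\tilde y,\tilde u,\tilde\psi$. Contractivity gives $\|x_h^k-x_h\|\le\delta+Ch$. The discrete Gronwall inequality, applied to the state and then to the adjoint equation, gives $\|\tilde x-x_h\|\le C(\delta+h)$ with $C$ independent of $\delta$. Hence $\tilde x\in\mathcal B_N$ for small $\delta$ and $h$. As $\operatorname{dist}(0,f(\tilde x)+F_N(\tilde x))\le\varepsilon$, the claim follows from (13) and (a).

For (c), let $J$ be the cost in (18) as a function of the control. Let $u_h$ be the control of $x_h$, and let $d=u-u_h$ with $u$ feasible. With all derivatives taken at $x_h$, the adjoint equation gives

$$J'(u_h)d=h\sum_i\nabla_uH_i^{\mathsf T}d_i\ge0,\qquad J''(u_h)(d,d)=\eta_N^{\mathsf T}\nabla^2G\,\eta_N+h\sum_i(\eta_i,d_i)^{\mathsf T}\nabla^2_{(y,u)}H_i\,(\eta_i,d_i),$$

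where $\eta_0=0$ and $\eta_{i+1}=\eta_i+h\nabla g_i\,(\eta_i,d_i)$. By (a), these coefficients differ uniformly by $O(h)$ from those in the coercivity condition.

Let $\eta$ and $\bar\eta$ be the piecewise affine and piecewise constant interpolants of $(\eta_i)$. Gronwall's inequality gives $\|\eta\|_\infty+\|\dot\eta\|_2\le C\|d\|_2$. Hence $\|\eta-\bar\eta\|_2$ and $\|\dot\eta-A\eta-Bd\|_2$ are at most $Ch\|d\|_2$. A second use of Gronwall's inequality gives $\|\eta-y\|_\infty\le Ch\|d\|_2$, where $\dot y=Ay+Bd$ and $y(0)=0$. By (17), $J''(u_h)(d,d)\ge(\rho-Ch)\|d\|_2^2$, and Taylor's formula proves (c). □

*Remark.* Theorem 5.1 of [6] also displays the quadratic estimate with only the control error on each side. We do not claim that version, since it can fail at $k=0$. Take $g=u$, $\varphi=u^2/2$, $G(y)=y^3$, $\bar y=0$, and $U=\mathbb R$, with the zero solution. A starting point with zero control and small terminal state $b\ne0$ produces the control $3b^2/(1+6b)\ne0$.

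Our last result contains [6, Theorem 5.2], which is estimate (25). Estimate (24) also allows starting points that are merely bounded and measurable.

THEOREM 5.2. *Assume smoothness and coercivity. There are $\delta,C>0$ such that the following holds for all large $N$. If $x^0\in Z$ and $x_h^0\in Z_N$ satisfy $\|x^0-x^*\|\le\delta$ and $\|x_h^0-\pi_Nx^*\|\le\delta$, then the continuous and discrete SQP sequences satisfy*

$$\|x_h^k-x^k\|\le Ch+2^{-k}\|x_h^0-x^0\|,\qquad k=0,1,\dots. \tag{24}$$

*If $x^0\in\mathbb B_\delta(x^*)$ is Lipschitz in $t$ with constant $\Lambda$ and $x_h^0=\pi_Nx^0$, then every $x^k$ is continuous in $t$ and*

$$\sup_k\ \max_{0\le i\le N-1}|u^k(t_i)-(u_h^k)_i|\le(C+\Lambda)h. \tag{25}$$

*Proof.* Take $\delta\le\xi/2$. We show that the two Newton maps are close:

$$\|T_N(w)-T_0(w)\|\le Ch\qquad\text{for all } w\in\mathcal B_N. \tag{26}$$

Let $x=T_N(w)$. Then $x=E_Nv$ for some $v=(y,u,\psi)\in W$ with $-\ell(w,x)\in D(v)$. Since $\|\ell(w,x)\|\le C$, this inclusion bounds $\dot y$ and $\dot\psi$. By (20), the point $\tilde x=E_0v$ satisfies $\|\tilde x-x\|\le Ch$. In particular, $w$ and $\tilde x$ are within $\xi/2+Ch$ of $x^*$, so they lie in $\mathcal B_0$ for large $N$. Because $D(v)\subset F_0(\tilde x)$,

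$$\nabla f(w)(\tilde x-x)=\ell(w,\tilde x)-\ell(w,x)\in\ell(w,\tilde x)+F_0(\tilde x).$$

The error bound (6) for the continuous problem gives $\|\tilde x-T_0(w)\|\le Ch$, and (26) follows.

By (26) and the contractivity of $T_0$,

$$\|x_h^{k+1}-x^{k+1}\|\le Ch+\tfrac12\|x_h^k-x^k\|,$$

which proves (24).

Under the hypotheses of (25), we have $\|x_h^0-\pi_Nx^*\|\le\delta$ and $\|x_h^0-x^0\|\le\Lambda h$. By Lemma 5.1 and induction, all $x^k$ are continuous. The bound (24), which holds almost everywhere on $[t_i,t_{i+1})$, therefore holds at $t_i$. This gives (25). □

## REFERENCES

[1] E. L. Allgower, K. Böhmer, F. A. Potra, and W. C. Rheinboldt, *A mesh-independence principle for operator equations and their discretizations*, SIAM J. Numer. Anal., 23 (1986), pp. 160–169.

[2] W. Alt, *Discretization and mesh-independence of Newton's method for generalized equations*, in Mathematical Programming with Data Perturbations, Lecture Notes in Pure and Appl. Math. 195, Dekker, New York, 1998, pp. 1–30.

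[3] F. J. Aragón Artacho, A. L. Dontchev, M. Gaydu, M. H. Geoffroy, and V. M. Veliov, *Metric regularity of Newton's iteration*, SIAM J. Control Optim., 49 (2011), pp. 339–362.

[4] T. Cunis and I. Kolmanovsky, *Input-to-state stability of Newton methods for generalized equations in nonlinear optimization*, arXiv:2403.16165, 2024.

[5] A. L. Dontchev and W. W. Hager, *Lipschitzian stability in nonlinear control and optimization*, SIAM J. Control Optim., 31 (1993), pp. 569–603.

[6] A. L. Dontchev, W. W. Hager, and V. M. Veliov, *Uniform convergence and mesh independence of Newton's method for discretized variational problems*, SIAM J. Control Optim., 39 (2000), pp. 961–980.

[7] A. L. Dontchev and R. T. Rockafellar, *Newton's method for generalized equations: A sequential implicit function theorem*, Math. Program., 123 (2010), pp. 139–159.

[8] A. L. Dontchev and V. M. Veliov, *Metric regularity under approximations*, Control Cybernet., 38 (2009), pp. 1283–1303.

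[9] O. P. Ferreira and G. N. Silva, *Local convergence analysis of Newton's method for solving strongly regular generalized equations*, arXiv:1604.04568, 2016.

[10] W. W. Hager, *Multiplier methods for nonlinear optimal control*, SIAM J. Numer. Anal., 27 (1990), pp. 1061–1080.

[11] M. Hinze, *A variational discretization concept in control constrained optimization: The linear-quadratic case*, Comput. Optim. Appl., 30 (2005), pp. 45–61.

[12] N. H. Josephy, *Newton's Method for Generalized Equations*, Technical Summary Report 1965, Mathematics Research Center, University of Wisconsin, Madison, 1979.

[13] J.-L. Lions and G. Stampacchia, *Variational inequalities*, Comm. Pure Appl. Math., 20 (1967), pp. 493–519.

[14] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

[15] M. Weiser, A. Schiela, and P. Deuflhard, *Asymptotic mesh independence of Newton's method revisited*, SIAM J. Numer. Anal., 42 (2005), pp. 1830–1845.
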